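# Horizon Matters for Learning PDEs with the Heun-BSDE Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Tu showed that stochastic Heun integration removes the bias of the one-step Euler–Maruyama (EM) self-consistency loss for backward SDEs. We ask whether the Heun loss identifies the PDE solution when the residual is accumulated over $k$ steps of size $\tau$. For semilinear equations with additive noise, we find a sharp threshold. The loss controls the squared error up to a factor $1+k^3\tau$, and a vanishing loss guarantees a vanishing error if and only if $k^3\tau$ stays bounded. For the full-horizon loss we determine the limit of the global minimizers. They solve a PDE with a modified Hamiltonian, which is selected by an explicit variational problem. For a smooth, convex, Lipschitz Hamiltonian this limit can be wrong, even though the full-horizon EM method converges. Finally, evaluating the nonlinearity at the averaged gradient restores stability at every horizon.

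## 1 Introduction

Solvers based on backward stochastic differential equations (BSDEs) train a candidate PDE solution by penalizing its inconsistency along simulated paths. The user chooses an integrator, a step-size $\tau$, and the number $k$ of steps over which the inconsistency is summed before it is squared. Park and Tu [1] proved that the one-step EM loss has a bias that persists as $\tau\to0$. They proposed a family of $k$-step losses based on Heun integration. For $k=1$ and for the full horizon, they proved that these losses approximate their continuous-time counterparts without bias.

Those results concern a fixed smooth candidate. In training, the candidate is chosen after the grid and may adapt to it. This leaves two questions. Does a small $k$-step Heun loss imply a small error? Do its minimizers converge to the solution?

We show that both answers depend on the horizon. The Heun stochastic sum sees only the average of two consecutive gradients, so it nearly ignores a component that alternates in sign. The nonlinearity is evaluated before this averaging, and it converts the alternation into a systematic drift. We prove an error estimate for all $k$ and show that it is sharp, with a threshold at $k\asymp\tau^{-1/3}$ (Section 4). Beyond the threshold, arbitrarily wrong functions have vanishing loss on the Hamilton–Jacobi–Bellman (HJB) benchmark of [1].

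Global minimizers still converge when $k\tau\to0$, but at the full horizon they can fail to (Section 5). The two integrators therefore have complementary defects: EM is biased at the shortest horizon, and Heun can be biased at the longest. A modification that needs no further network evaluations avoids both defects (Section 6).

## 2 Related Work

Full-horizon BSDE losses originate in [2], one-step self-consistency losses in [3], and intermediate horizons in [4]. The closest work to ours is [1], where intermediate horizons are studied experimentally. Seo, Lee and Lee [5] later gave a one-step loss that is unbiased and Hessian-free. The consistency theorems of [1, 5] are statements about a fixed candidate, and our results do not contradict them.

Estimates of the error in terms of the loss are known for Euler-type schemes [6, 7, 8]. We borrow the standard weighted energy method used for such estimates. There the Itô isometry controls each gradient separately, which is the property that the Heun sum lacks. The deep Runge–Kutta schemes of [9] are stable, but they solve a different regression problem at each stage.

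Alternating modes are classical. Dahlquist [10] analyzed the weak instability of the leapfrog method, and a trapezoidal relation between consecutive gradients occurs in the $\theta$-schemes for BSDEs of [11]. Hager [12] showed that consistent Runge–Kutta discretizations of control problems can have divergent minimizers. Keller and Du [13] showed that stability for learning dynamics differs from stability for simulating them. To our knowledge, the threshold, the limiting variational problem and the resulting bias are new.

## 3 Background and Problem Setup

We consider the terminal value problem
$$
\partial_tu+\tfrac12\Delta u=h(x,t,\nabla u)\quad\text{on }\mathbb R^d\times[0,T],\qquad u(\cdot,T)=\phi. \tag{3.1}
$$
Any constant nondegenerate diffusion reduces to this form by a linear change of variables. Unless stated otherwise, we make the following assumption.

**Assumption 3.1.** The functions $h(x,t,z)$ and $\phi(x)$ are smooth, and all their derivatives of positive order are bounded. We fix $K>0$ with $|\nabla_zh|\le K$.

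Then (3.1) has a unique solution $u^\star$ whose spatial derivatives of positive order are bounded (see Lemma C.1).

**Notation.** Let $\tau=T/N$ and $t_n=n\tau$. Let $B$ be a standard Brownian motion, and put $X_n=B_{t_n}$ and $W_n=X_{n+1}-X_n$. We write $\mathbb E_n$ for expectation given $X_0,\dots,X_n$. The heat semigroup is $P_s\psi(x)=\mathbb E\psi(x+B_s)$, and $P=P_\tau$. Tensors carry the Frobenius norm. For a function $G$ and a sequence of functions $(G_n)$, set
$$
\|G\|_n^2=\mathbb E|G(X_n)|^2,\qquad \|G_n\|_\tau^2=\tau\sum_{n=0}^{N-1}\|G_n\|_n^2 .
$$
Constants $C$ and $O(\cdot)$ never depend on $N$ or $k$.

A *candidate* is a function $u$ whose slices $u_n=u(\cdot,t_n)$ are $C^2$, with derivatives of order at most two of polynomial growth. As in the analysis of [1], we impose $u_N=\phi$. We write
$$
h_n=h(\cdot,t_n,\nabla u_n),\qquad \bar Z_n=\tfrac12\big(\nabla u_n(X_n)+\nabla u_{n+1}(X_{n+1})\big).
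$$

**The multi-step Heun loss.** For (3.1), the one-step Heun residual of [1] is
$$
\begin{aligned}
r_n={}&u_{n+1}(X_{n+1})-u_n(X_n)-\bar Z_n\cdot W_n-\tfrac\tau2\big(h_n(X_n)+h_{n+1}(X_{n+1})\big)\\
&+\tfrac\tau4\big(\Delta u_n(X_n)+\Delta u_{n+1}(X_{n+1})\big).
\end{aligned}\tag{3.2}
$$
Let $k$ divide $N$, and put $M=N/k$ and $H=k\tau$. The $k$-step loss is
$$
L_k(u)=\frac1{MH^2}\sum_{m=0}^{M-1}\mathbb E\rho_m^2,\qquad \rho_m=\sum_{n=mk}^{(m+1)k-1}r_n. \tag{3.3}
$$
We use the normalization of the continuous-time loss in [1], under which a constant PDE residual $c$ costs $c^2$. The prefactor displayed for the discrete loss in [1] differs by $k^2$, which does not affect minimizers.

## 4 Analysis of Multi-Step Heun Losses

### 4.1 A martingale form of the residual

Define
$$
\tilde u=u-\tfrac\tau4\Delta u,\qquad S_n[u]=\bar Z_n\cdot W_n-\tfrac\tau2\Delta u_{n+1}(X_{n+1}).
$$

**Lemma 4.1.** *We have*
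$$
r_n=\tilde u_{n+1}(X_{n+1})-\tilde u_n(X_n)-\tfrac\tau2\big(h_n(X_n)+h_{n+1}(X_{n+1})\big)-S_n[u]. \tag{4.1}
$$
*Moreover, for any terminal value of $u$, we have $\mathbb E_nS_n=0$, $\mathbb E_n[S_nW_n]=\tau\,\mathbb E_n\bar Z_n$, and*
$$
\mathbb ES_n^2=\tau\,\mathbb E|\bar Z_n|^2+\tfrac{\tau^2}4\|\nabla^2u_{n+1}\|_{n+1}^2. \tag{4.2}
$$

By (4.1), the loss sees the value $u(0,0)$ only through $\tilde u(0,0)$. We therefore measure values by $\tilde u$, which is within $O(\tau)$ of $u$ when $\Delta u$ is bounded. With $e=u-u^\star$, the error is
$$
\mathcal E_k(u)=\max_{0\le m\le M}\|\tilde e_{mk}\|_{mk}^2+\|\nabla e_n\|_\tau^2 .
$$

### 4.2 The cube-root threshold

Our first result requires no bound on the derivatives of the candidate.

**Theorem 4.2.** *There is a constant $C_0=C_0(K,T,d)$ such that, for all $N$, all $k\mid N$ and all candidates $u$,*
$$
\mathcal E_k(u)\le C_0\,(1+k^3\tau)\,\big(L_k(u)+L_k(u^\star)\big).
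$$
*In addition, $L_k(u^\star)\le C\tau/k$.*

The factor $k^3\tau$ cannot be improved. For $k\ge2$, consider the smooth candidates
$$
u(x,t)=u^\star(x,t)+\lambda\cos(\pi t/\tau)\sin(\pi t/H)\,x_1-c\,(T-t). \tag{4.3}
$$
They have the same Hessian as $u^\star$, and their initial value is wrong by $cT$.

**Proposition 4.3.**

*(a) Let $\phi=0$, $h=\sqrt{1+|z|^2}-1$ and $\lambda=1$. For each $k\ge2$ there is $c\ge1/6$ such that*
$$
L_k(u)=\frac{\sin^2(\pi/2k)}{2k\tau}\le\frac{\pi^2}{8k^3\tau}.
$$

*(b) Let $h=\frac12|z|^2$ and $\phi=\ln(\frac12+|x|^2)$. For every $\lambda$, the choice $c=\lambda^2/4$ gives $L_k(u)\le C_\lambda/(k^3\tau)$.*

The equation in (b) is the HJB benchmark of [1], with $x$ rescaled by $\sqrt2$. Since $\tau/k=H^2/(k^3\tau)$, Theorem 4.2 and part (a) give the following.

**Corollary 4.4.** *Let $k=k(N)$ and $N\to\infty$. The implication*
$$
L_k(u^N)\to0\ \Longrightarrow\ \mathcal E_k(u^N)\to0
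$$
*holds for all equations satisfying Assumption 3.1 and all sequences of candidates if and only if $k^3\tau$ is bounded. For every $k$, a candidate with $L_k(u)\le L_k(u^\star)$ satisfies $\mathcal E_k(u)\le C(\tau/k+H^2)$.*

Thus for $N^{1/3}\ll k\ll N$, exact minimization succeeds, but a vanishing loss is no longer enough. The proofs are in Appendix B.

## 5 Bias of the Full-Horizon Heun Loss

We now take $k=N$, where Corollary 4.4 gives only a bounded error.

**The loss contains a leapfrog scheme.** A linear-quadratic problem, although outside Assumption 3.1, shows the mechanism exactly. Let $d=1$, $h=\frac12(z^2-\lambda^2x^2)$ and $\phi=\frac\lambda2x^2+x$. Then $\partial_xu^\star=\lambda x+p(t)$, where $\dot p=\lambda p$ and $p(T)=1$.

For $u_n=\frac\lambda2x^2+p_nx+c_n$, the residual $\rho_0$ is affine in the increments $W_n$. Its constant term can be removed by the choice of $c_0$. Its other coefficients vanish exactly when
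$$
p_N=1,\qquad p_{N-1}=1-\lambda\tau,\qquad p_{n+1}-p_{n-1}=2\lambda\tau p_n .
$$
This is the leapfrog scheme. For $\lambda=10$, $T=1$ and $N=50$, the loss is zero and $p_0\approx200$, whereas $p(0)=e^{-10}$.

This particular error disappears as $\tau\to0$. We next describe one that does not.

**The limiting problem.** Let $\mathcal A=\{a\in H^1(0,T;\mathbb R^d):a(T)=0\}$. For $a\in\mathcal A$, let $v^a$ solve
$$
\partial_tv+\tfrac12\Delta v=\tfrac12\big[h(x,t,\nabla v+a(t))+h(x,t,\nabla v-a(t))\big],\qquad v(\cdot,T)=\phi . \tag{5.1}
$$
In particular $v^0=u^\star$. Put
$$
h_a^\pm(x,t)=\tfrac12\big[h(x,t,\nabla v^a+a)\pm h(x,t,\nabla v^a-a)\big],
$$
$$
J(a)=\int_0^T\mathbb E\Big[\tfrac1{24}|\nabla^3v^a(B_t,t)|^2+\tfrac14|\dot a(t)+\nabla h_a^-(B_t,t)|^2\Big]dt. \tag{5.2}
$$
We say that candidates $u^N$ *converge with amplitude $a$* if
$$
\tilde u^N(0,0)\to v^a(0,0),\qquad \big\|\nabla u_n^N-\nabla v_n^a-(-1)^na(t_n)\big\|_\tau\to0 .
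$$

**Theorem 5.1.**

*(a) If $N^2L_N(u^N)$ is bounded, then a subsequence converges with some amplitude $a\in\mathcal A$. Along this subsequence, $\liminf N^2L_N(u^N)\ge J(a)$.*

*(b) For every $a\in\mathcal A$, there are candidates that converge with amplitude $a$ and satisfy $N^2L_N(u^N)\to J(a)$. Their spatial derivatives of each positive order are bounded uniformly in $N$.*

*Consequently $N^2\inf L_N\to\min_{\mathcal A}J$. Every sequence with $L_N(u^N)\le\inf L_N+o(N^{-2})$ has a subsequence that converges with an amplitude minimizing $J$.*

The first term of $J$ is the truncation error of the Heun rule. The second is the cost of the alternation. They enter at the same order, so a minimizer will change the equation whenever this reduces the third derivative enough. The next result shows that the change can erase almost all of the value.

**Theorem 5.2.** *Let $d=T=1$, $\phi=0$ and*
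$$
h(x,t,z)=\sqrt{2+\sin\omega x+z^2}-\sqrt{2+\sin\omega x+(1-t)^2}. \tag{5.3}
$$
*For every $\omega$, we have $u^\star(0,0)\ge1/16$ and $\inf L_N\le1/(4N^2)$.*

*For all $\Lambda,\varepsilon>0$ there is $\omega_0$ with the following property. For each fixed $\omega\ge\omega_0$, every sequence of candidates with $L_N(u^N)\le\Lambda/N^2$ satisfies*
$$
\limsup_{N\to\infty}|\tilde u^N(0,0)|\le\varepsilon .
$$

The conclusion covers global minimizers, and all candidates within a prescribed factor of the optimal loss. The Hamiltonian (5.3) satisfies Assumption 3.1 with $K=1$ and is strictly convex in $z$. Minimizers of the full-horizon EM loss do converge for this equation, by the a posteriori estimate of [7] and the fact that the EM loss of $u^\star$ is $O(\tau)$. Theorems 5.1 and 5.2 are proved in Appendix C.

## 6 Restoring Stability by Averaging

The failure arises because the nonlinearity and the stochastic sum use different gradients. Define $L_k^{\mathrm{av}}$ by making the following replacement in (3.2):
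$$
\tfrac12\big(h_n(X_n)+h_{n+1}(X_{n+1})\big)\quad\longrightarrow\quad h\Big(\tfrac{X_n+X_{n+1}}2,\ t_n+\tfrac\tau2,\ \bar Z_n\Big).
$$

**Theorem 6.1.** *Suppose that $12K^2\tau\le1$. There is $C_1=C_1(K,T)$, independent of $d$ and $k$, such that every candidate satisfies*
$$
\max_m\|\tilde e_{mk}\|_{mk}^2+\tau\sum_{n=0}^{N-1}\mathbb E\big|\bar Z_n[u]-\bar Z_n[u^\star]\big|^2\le C_1\big(L_k^{\mathrm{av}}(u)+L_k^{\mathrm{av}}(u^\star)\big).
$$
*In addition, $L_k^{\mathrm{av}}(u^\star)\le C\tau/k$.*

Minimizers of the modified loss thus have squared error $O(\tau/k)$ in this sense at every horizon, and $O(\tau^2)$ at the full horizon. Individual gradients may still alternate, so the gradient should be read from $\bar Z_n$. The proof is in Appendix B.4.

## 7 Conclusion and Future Work

For additive noise, the Heun-BSDE loss controls the error uniformly exactly up to horizons $H\asymp\tau^{2/3}$. Its minimizers converge whenever $H\to0$. At $H=T$ they are governed by (5.2) and can converge to the wrong value. Averaging the gradient inside the nonlinearity gives an estimate that is uniform in $H$. It remains to treat state-dependent diffusions, and to determine when gradient-based training finds the alternating mode.

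## A Limitations

(a) *Equations.* The positive results assume a Brownian forward process and a nonlinearity that does not depend on the value $u$.

(b) *Dimension.* Our constant $C_0$ grows exponentially in $dK^2T$. The constant $C_1$ and the example in Proposition 4.3(a) are independent of $d$.

(c) *Training.* We study population losses on a fixed uniform grid, over candidates that can vary on the scale of that grid. We report no experiments, and we do not claim to explain the deterioration with $k$ observed in [1]. For the HJB benchmark we exhibit wrong functions with small loss, but we do not show that its exact minimizers are wrong.

## B Proofs of the Stability Results

### B.1 Auxiliary results

We use three standard Gaussian facts. If $G\sim\mathsf N(0,sI)$ and $\Phi\in L^2$, Bessel's inequality gives $|\mathbb E[\Phi G]|^2\le s\,\mathbb E\Phi^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\psi(G)\le s\,\mathbb E|\nabla\psi(G)|^2$. Finally, the degree-$j$ Hermite component of $\psi(x+G)$ has second moment $s^j|\nabla^jP_s\psi(x)|^2/j!$. Hence
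$$
P_s|\psi|^2=\sum_\alpha\frac{s^{|\alpha|}}{\alpha!}|\partial^\alpha P_s\psi|^2,\qquad\text{and in particular}\qquad|\nabla P_s\psi|^2\le s^{-1}P_s|\psi|^2. \tag{B.1}
$$

Put $D_n=\mathbb E_{n+1}-\mathbb E_n$ and $\Pi_n\Phi=\tau^{-1}\mathbb E_n[\Phi W_n]$. Since $\Pi_n=\Pi_nD_n$, Bessel's inequality gives
$$
\tau\,\mathbb E|\Pi_n\Phi|^2\le\mathbb E(D_n\Phi)^2. \tag{B.2}
$$
Gaussian integration by parts gives, for $n\le j<i$,
$$
\mathbb E_n\Pi_j[\psi(X_i)]=\Pi_n[\psi(X_i)]=\nabla P_{t_i-t_n}\psi(X_n). \tag{B.3}
$$

*Proof of Lemma 4.1.* Identity (4.1) is a rearrangement of (3.2). Condition on $X_n=x$, and let $U(w)=\frac12(\nabla u_n(x)+\nabla u_{n+1}(x+w))$. Then $S_n$ is the Gaussian divergence $\delta(U)=U\cdot w-\tau\operatorname{div}U$, evaluated at $w=W_n$. The remaining claims follow from the standard identities [14, §1.3]
$$
\mathbb E[\delta(U)F]=\tau\,\mathbb E[U\cdot\nabla F],\qquad \mathbb E\,\delta(U)^2=\tau\,\mathbb E|U|^2+\tau^2\,\mathbb E\operatorname{tr}\big((\nabla U)^2\big),
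$$
because $\nabla U=\frac12\nabla^2u_{n+1}$ is symmetric. ∎

**Proposition B.1.** *For $\psi$ of polynomial growth,*
$$
\mathbb E\big(D_n\psi(X_{n+1})-S_n[u]\big)^2=\tau\big\|\nabla\big(P\psi-\tfrac12Pu_{n+1}-\tfrac12u_n\big)\big\|_n^2+\sum_{j\ge2}\frac{\tau^j}{j!}\big\|\nabla^jP\big(\psi-\tfrac j2u_{n+1}\big)\big\|_n^2 .
$$
*If $l\ge2$ and $\psi,u_{n+1}\in C^l$, the terms with $j\ge l$ sum to at most $C\tau^l(\sup|\nabla^l\psi|^2+\sup|\nabla^lu_{n+1}|^2)$.*

*Proof.* Given $X_n=x$, we have $2S_n=\nabla u_n(x)\cdot w+(w\cdot\nabla-\tau\Delta)u_{n+1}(x+w)$. The operator $w\cdot\nabla-\tau\Delta$ multiplies the degree-$j$ Hermite component by $j$. Orthogonality of the components gives the formula. For the tail, use $j^2/j!\le2/(j-l)!$ and apply (B.1) to $\nabla^l\psi$ and $\nabla^lu_{n+1}$. ∎

**Proposition B.2.** *Let $\beta>0$ and $\gamma_n=e^{\beta t_n}$. If $(G_i)$ is adapted and square integrable, then*
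$$
\sum_{n=0}^{N-1}\gamma_n\,\mathbb E\Big(D_n\,\tau\sum_{i=0}^NG_i\Big)^2\le\frac\tau\beta\sum_{i=1}^N\gamma_i\,\mathbb EG_i^2 .
$$

*Proof.* Only indices $i>n$ contribute to the $n$-th term, and $\tau\sum_{i>n}\gamma_i^{-1}\le(\beta\gamma_n)^{-1}$. By Cauchy–Schwarz, that term is at most $\frac\tau\beta\sum_{i>n}\gamma_i\mathbb E(D_nG_i)^2$. Now sum over $n$ and use $\sum_n\mathbb E(D_nG_i)^2\le\mathbb EG_i^2$. ∎

**Proposition B.3.** *We have $L_k(u^\star)\le C\tau/k$. The same holds for the equation in Proposition 4.3(b).*

*Proof.* Let $h^\star=h(x,t,\nabla u^\star)$. In both cases $\partial_th^\star$ is bounded, and so are the spatial derivatives of positive order of $u^\star$ and $h^\star$. For the benchmark this follows from $u^\star=-\ln P_{T-t}e^{-\phi}$ and $|\partial^\alpha e^{-\phi}|\le C_\alpha e^{-\phi}$. The PDE gives
$$
Pu_{n+1}^\star-u_n^\star=\int_0^\tau P_sh^\star(\cdot,t_n+s)\,ds .
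$$
Inserting this into (4.1) yields $|\mathbb E_nr_n|\le C\tau^2$.

Next apply Proposition B.1 with $\psi=\tilde u_{n+1}^\star-\frac\tau2h_{n+1}^\star$. The term $j=1$ is $O(\tau^3)$, the term $j=2$ is $O(\tau^4)$, and the rest is $O(\tau^3)$. Thus $\mathbb E(r_n-\mathbb E_nr_n)^2\le C\tau^3$. By orthogonality, $\mathbb E\rho_m^2\le C(k\tau^3+k^2\tau^4)\le Ck\tau^3$. ∎

### B.2 Proof of Theorem 4.2

The bound on $L_k(u^\star)$ is Proposition B.3. For the main estimate, write
$$
U_n=\tilde e_n(X_n),\quad V_n=\nabla e_n(X_n),\quad \bar V_n=\tfrac12(V_n+V_{n+1}),\quad S_n=S_n[e].
$$
Let $F_n=h_n(X_n)-h_n^\star(X_n)$ and $\eta_m=\rho_m[u]-\rho_m[u^\star]$. Then $|F_n|\le K|V_n|$, and $U_N$, $V_N$, $F_N$ vanish. Also
$$
\ell:=\frac1{TH}\sum_m\mathbb E\eta_m^2\le2L_k(u)+2L_k(u^\star),\qquad \mathbb E\Big(\sum_m|\eta_m|\Big)^2\le T^2\ell .
$$
For the block ending at $b=(m+1)k$, identity (4.1) gives
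$$
\sum_{n=b-k}^{b-1}S_n=U_b-U_{b-k}-\tau\sum_{i=b-k}^b\kappa_iF_i-\eta_m, \tag{B.4}
$$
where $\kappa_i\in\{\frac12,1\}$ are the trapezoidal weights. Take $\beta=4(d+6)K^2$, and define
$$
\mathcal S=\sum_n\gamma_n\mathbb ES_n^2,\qquad \mathcal V=\tau\sum_n\gamma_n\mathbb E|V_n|^2 .
$$

**Bounding the martingale part.** Sum (B.4) over all blocks and apply $D_n$. The left side becomes $S_n$, and the $U$ terms disappear. Proposition B.2 then gives
$$
\mathcal S\le\frac{2K^2}\beta\mathcal V+2e^{\beta T}T^2\ell. \tag{B.5}
$$

**Recovering gradients from their averages.** Fix $b-k\le n\le j<b$, and apply $\mathbb E_n\Pi_j$ to (B.4). By Lemma 4.1 and (B.3),
$$
\mathbb E_n\bar V_j=\Pi_nU_b-\tau\sum_{i=j+1}^b\kappa_i\Pi_nF_i-\tau^{-1}\mathbb E_n[\eta_mW_j]. \tag{B.6}
$$
Put $c_n=1$ and $c_j=2(-1)^{j-n}$ for $j>n$. Telescoping gives
$$
V_n-\bar V_n=(-1)^{b-n}V_b+\sum_{j=n}^{b-1}c_j\bar V_j,\qquad \sum_{j=n}^{i-1}c_j=-(-1)^{i-n}\quad(i>n).
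$$
Also $\mathbb E_nV_b-\Pi_nU_b=\frac\tau4\Pi_n[\Delta e_b(X_b)]$ by (B.3). Taking $\mathbb E_n$ and substituting (B.6), we obtain
$$
\begin{aligned}
V_n={}&\mathbb E_n\bar V_n+(-1)^{b-n}\tfrac\tau4\Pi_n[\Delta e_b(X_b)]\\
&+(-1)^n\,\Pi_n\Big[\tau\sum_{i=b-k+1}^b(-1)^i\kappa_iF_i\Big]-\tau^{-1}\mathbb E_n\Big[\eta_m\sum_{j=n}^{b-1}c_jW_j\Big].
\end{aligned}\tag{B.7}
$$
Here we used that $\Pi_nF_i=0$ for $i\le n$.

We bound $\tau\sum_n\gamma_n\mathbb E|\cdot|^2$ for each of the four terms.

1. By (4.2), the first term contributes at most $\mathcal S$.
2. By (B.2), the second contributes at most $\gamma_{b-1}\frac{\tau^2}{16}\|\Delta e_b\|_b^2$ on one block. Since $|\Delta e|^2\le d|\nabla^2e|^2$, identity (4.2) bounds this by $\frac d4\gamma_{b-1}\mathbb ES_{b-1}^2$. The total is at most $\frac d4\mathcal S$.
3. By (B.2) and Proposition B.2, applied on each block, the third contributes at most $K^2\mathcal V/\beta$.
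4. The vector $\sum_jc_jW_j$ is an isotropic Gaussian with variance at most $4k\tau$ per coordinate, and it is independent of $X_0,\dots,X_n$. By Bessel's inequality, each $n$ contributes at most $4ke^{\beta T}\mathbb E\eta_m^2$. The total is at most $4k^2e^{\beta T}TH\ell=4e^{\beta T}Tk^3\tau\ell$.

Therefore
$$
\mathcal V\le(4+d)\mathcal S+\frac{4K^2}\beta\mathcal V+16e^{\beta T}Tk^3\tau\,\ell .
$$
After inserting (B.5), the coefficient of $\mathcal V$ on the right is $(2d+12)K^2/\beta=\frac12$. Hence $\mathcal V\le C(K,T,d)(1+k^3\tau)\ell$.

**Bounding the values.** Sum (B.4) over the blocks $m,\dots,M-1$ and apply $\mathbb E_{mk}$. The terms $S_n$ vanish, and Cauchy–Schwarz gives $\mathbb EU_{mk}^2\le2TK^2\mathcal V+2T^2\ell$. ∎

### B.3 Proof of Proposition 4.3

Let $\vartheta=\pi/k$ and $a_n=\lambda\sin n\vartheta$, so that $a_n$ vanishes at block endpoints. On each block,
$$
\rho_m[u]-\rho_m[u^\star]=cH-\tau\sum_i(h_i-h_i^\star)(X_i)+\tfrac12\sum_n(-1)^n(a_{n+1}-a_n)(W_n)_1 .
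$$
We have $a_{n+1}-a_n=2\lambda\sin(\vartheta/2)\cos((n+\frac12)\vartheta)$. The last sum, with its factor $\frac12$, therefore has second moment $\frac12\lambda^2H\sin^2(\vartheta/2)$.

(a) Here $u^\star=0$. Choose $c=\frac1k\sum_{i=0}^{k-1}(\sqrt{1+a_i^2}-1)$, which cancels the first two terms. Then $c\ge\frac1{3k}\sum_ia_i^2=\frac16$, and the formula for the loss follows.

(b) Put $z_i=\partial_1u^\star(X_i,t_i)$. Then $(h_i-h_i^\star)(X_i)=\frac12a_i^2+(-1)^ia_iz_i$, and $c=\lambda^2/4$ cancels the first summand. It remains to bound $Q=\tau\sum_i(-1)^ia_iz_i$.

Let $s_n=\sum_{i=n}^b(-1)^ia_i$. The identity
$$
2\cos(\vartheta/2)\sin i\vartheta=\sin\big((i-\tfrac12)\vartheta\big)+\sin\big((i+\tfrac12)\vartheta\big)
$$
makes this sum telescope. It gives $|s_n|\le\sqrt2|\lambda|$ and $|s_{b-k}|\le|\lambda|\tan(\vartheta/2)\le2|\lambda|/k$. Summation by parts yields
$$
Q=\tau s_{b-k}z_{b-k}+\tau\sum_{n=b-k}^{b-1}s_{n+1}(z_{n+1}-z_n).
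$$
The process $\partial_1u^\star(B_t,t)$ is bounded and has bounded drift and diffusion coefficients. Hence $\mathbb EQ^2\le C_\lambda\tau^2(k^{-2}+H)$. Together with Proposition B.3, this gives
$$
L_k(u)\le C_\lambda\Big(\frac1{k^3\tau}+\frac1{k^4}+\frac\tau k\Big)\le\frac{C_\lambda'}{k^3\tau}.\qquad∎
$$

### B.4 Proof of Theorem 6.1

Use the notation of Appendix B.2 for the modified residuals. Let $F_{n+1}$ now denote the difference of the two nonlinear terms in step $n$. It is measurable at time $n+1$, and $|F_{n+1}|\le K|\bar V_n|$. By (4.2), $\tau\mathbb EF_{n+1}^2\le K^2\mathbb ES_n^2$.

Take $\beta=12K^2$. The argument for (B.5) gives
$$
\mathcal S\le\frac{2e^{\beta\tau}K^2}\beta\mathcal S+2e^{\beta T}T^2\ell\le\tfrac12\mathcal S+2e^{\beta T}T^2\ell .
$$
By (4.2), this bounds the averaged gradients. The values satisfy $\mathbb EU_{mk}^2\le2TK^2\mathcal S+2T^2\ell$, as before.

For $u=u^\star$, the arguments of $h$ move by $O(|W_n|+\tau)$ in one step. The midpoint value and the endpoint average of $h$ thus differ by $O(|W_n|^2+\tau^2)$. Each block residual changes by $O(H\tau)$ in $L^2$. Hence $L_k^{\mathrm{av}}(u^\star)\le2L_k(u^\star)+C\tau^2\le C\tau/k$. ∎

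## C Analysis of the Full-Horizon Loss

### C.1 An exact expansion and an averaging lemma

For a candidate $u$, put $v_N=\tilde\phi-\frac\tau2h_N$. For $0\le n<N$, define
$$
v_n=Pv_{n+1}-\tau h_n,\qquad w_n=P(u_{n+1}-v_{n+1}),\qquad \xi_n=\frac1{2\tau}\nabla(Pv_{n+1}-w_n-u_n).
$$
By (4.1),
$$
\mathbb E\rho_0=v_0(0)+\tfrac\tau2h_0(0)-\tilde u_0(0),\qquad D_n\rho_0=D_nv_{n+1}(X_{n+1})-S_n[u]. \tag{C.1}
$$
Proposition B.1 now gives the exact expansion
$$
N^2L_N(u)=\frac{(\mathbb E\rho_0)^2}{\tau^2}+\|\xi_n\|_\tau^2+\frac1{2\tau}\|\nabla^2w_n\|_\tau^2+\frac1{24}\big\|\nabla^3(Pv_{n+1}+3w_n)\big\|_\tau^2+\mathcal R, \tag{C.2}
$$
where $\mathcal R\ge0$ collects the terms with $j\ge4$.

Below, we identify a sequence indexed by $n$ with the step function that takes its $n$-th value on $[t_n,t_{n+1})$.

**Lemma C.1.** *Let $a\in L^2(0,T;\mathbb R^d)$ be continuous on $(0,T]$. Suppose that $a_n=a_n^N$ converges to $a$ in $L^2$, and uniformly on $[\delta,T)$ for each $\delta>0$. Let $\zeta_n$ be vector fields whose derivatives of each order $j\ge0$ are bounded uniformly in $n$ and $N$. Define $q_N=\tilde\phi-\frac\tau2h(\cdot,T,\nabla\phi)$ and*
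$$
q_n=Pq_{n+1}-\tau g_n,\qquad g_n=h\big(\cdot,t_n,\nabla Pq_{n+1}+(-1)^na_n+\tau\zeta_n\big).
$$
*Then the following hold.*

1. *For each $j\ge1$, $\nabla^jq_n$ and $\nabla^jg_n$ are uniformly bounded.*
2. *Equation (5.1) has a unique mild solution $v^a$ with bounded continuous gradient. Its spatial derivatives of positive order are bounded and continuous.*
3. *For each $j\ge0$, $\max_n|\nabla^j(q_n-v_n^a)|\to0$ locally uniformly in $x$.*

*Proof.* We have $Pq_{n+1}=P_{T-t_n}q_N-\tau\sum_{n<i<N}P_{t_i-t_n}g_i$. We first bound $\mu_n=\sup|\nabla^jPq_{n+1}|$ by induction on $j\ge2$. The chain rule and the bounds of orders $2,\dots,j-1$ give $|\nabla^{j-1}g_i|\le K\mu_i+C$. By (B.1),
$$
\mu_n\le C+K\tau\sum_{n<i<N}(t_i-t_n)^{-1/2}\mu_i .
$$
For $\beta=4\pi K^2$,
$$
K\tau\sum_{i>n}\frac{e^{-\beta(t_i-t_n)}}{\sqrt{t_i-t_n}}\le K\int_0^\infty\frac{e^{-\beta s}}{\sqrt s}\,ds=\frac12. \tag{C.3}
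$$
Hence $\max_ne^{\beta t_n}\mu_n\le C$. This bounds $\nabla^jg_n$ for every $j\ge1$, and summing the recursion bounds $\nabla^jq_n$.

It follows that $|q_{n+1}-q_n|\le C\tau(1+|x|+|a_n|)$, and that $|\nabla^j(q_{n+1}-q_n)|\le C\tau$ for $j\ge1$. By Arzelà–Ascoli, the linear interpolants in time converge along a subsequence to some $v$, locally uniformly with all spatial derivatives.

In the formula $q_n=P_{T-t_n}q_N-\tau\sum_{n\le i<N}P_{t_i-t_n}g_i$, the terms with $t_i<\delta$ contribute $O(\sqrt\delta)$, locally uniformly in $x$. Among the others, the even and the odd terms each form a Riemann sum of mesh $2\tau$. Letting $N\to\infty$ and then $\delta\to0$ gives
$$
v(\cdot,t)=P_{T-t}\phi-\frac12\sum_\pm\int_t^TP_{s-t}\,h\big(\cdot,s,\nabla v(\cdot,s)\pm a(s)\big)\,ds .
$$
This is the mild form of (5.1). By (B.1) and the integral in (C.3), the induced map on gradients is a contraction in the norm $\sup e^{\beta t}|\cdot|$. The solution is therefore unique, and the whole sequence converges. ∎

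### C.2 Proof of Theorem 5.1(a)

We omit the superscript $N$. Theorem 4.2 with $k=N$ shows that $\|\nabla u_n\|_\tau$ is bounded, and hence so is $\|h_n\|_\tau$. By (C.2),
$$
|\mathbb E\rho_0|\le C\tau,\qquad\|\xi_n\|_\tau\le C,\qquad\|\nabla^2w_n\|_\tau\le C\sqrt\tau .
$$

**Extracting the amplitude.** Put $A_n=(-1)^{n+1}\nabla w_n$ and $a_n=\mathbb EA_n(X_n)$. The Poincaré inequality gives $\|A_n-a_n\|_\tau\le C\sqrt\tau$. By the definition of $\xi_n$,
$$
\nabla u_n=\nabla Pv_{n+1}+(-1)^nA_n-2\tau\xi_n=\nabla Pv_{n+1}+(-1)^na_n+\epsilon_n, \tag{C.4}
$$
where $\|\epsilon_n\|_\tau\le C\sqrt\tau$.

For $1\le n<N$ we have $A_{n-1}=(-1)^nP\nabla(u_n-v_n)$. The first equality in (C.4) then gives
$$
A_{n-1}=PA_n+(-1)^n\tau P(\nabla h_n-2\xi_n).
$$
Write $\langle G_n\rangle_\alpha=\partial^\alpha P_{t_n}G_n(0)$, and use the same notation in continuous time. Applying $\partial^\alpha P_{t_{n-1}}$ at the origin yields
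$$
2(-1)^n\langle\xi_n\rangle_\alpha=\frac{\langle A_n\rangle_\alpha-\langle A_{n-1}\rangle_\alpha}\tau+(-1)^n\langle\nabla h_n\rangle_\alpha. \tag{C.5}
$$
For $\alpha=0$, this and (B.1) give $|a_n-a_{n-1}|/\tau\le2\|\xi_n\|_n+t_n^{-1/2}\|h_n\|_n$. Thus
$$
\tau\sum_{n=1}^{N-1}t_n\Big|\frac{a_n-a_{n-1}}\tau\Big|^2\le C .
$$
Moreover $a_{N-1}=O(\tau)$, since $w_{N-1}=\tau P(\frac14\Delta\phi+\frac12h_N)$. By Cauchy–Schwarz, $|a_n|^2\le C(1+\ln(T/t))$ for $t\in(t_n,t_{n+1})$.

Along a subsequence, $a_n$ therefore converges uniformly on each $[\delta,T)$ to a function $a$. This function belongs to $H^1(\delta,T)$ for every $\delta>0$, and $a(T)=0$. By dominated convergence, $a_n\to a$ in $L^2(0,T)$ as well.

**Identifying the limit.** Let $q_n,g_n$ be given by Lemma C.1 with $\zeta_n=0$. Put $y_n=v_n-q_n$ and $G_n=h_n-g_n$. Then $y_N=0$ and $y_n=Py_{n+1}-\tau G_n$. By (C.4) and (B.3),
$$
|G_n|\le K\big(|\nabla Py_{n+1}|+|\epsilon_n|\big),\qquad \nabla Py_{n+1}(X_n)=-\Pi_n\Big[\tau\sum_{i<N}G_i(X_i)\Big].
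$$
Apply (B.2) and Proposition B.2 with $\beta=4K^2$, and absorb the gradient term on the left. This gives
$$
\|\nabla Py_{n+1}\|_\tau+\|G_n\|_\tau+|y_0(0)|\le C\sqrt\tau. \tag{C.6}
$$
Also $\tau|h_0(0)|\le\sqrt\tau\|h_n\|_\tau\to0$. Hence (C.1), (C.4) and Lemma C.1 imply
$$
\tilde u_0(0)\to v^a(0,0),\qquad \|\nabla u_n-\nabla v_n^a-(-1)^na_n\|_\tau\to0. \tag{C.7}
$$

**The lower bound.** By (B.1), we have $|\langle f_n\rangle_\alpha|\le C_{\alpha,\delta}\|f_n\|_n$ for any $f_n$ when $t_n\ge\delta$. By (C.7), the sequence
$$
h_n-h_a^+(\cdot,t_n)-(-1)^nh_a^-(\cdot,t_n)
$$
tends to zero in $\|\cdot\|_\tau$ on $t_n\ge\delta$. A continuous function multiplied by $(-1)^n$ tends weakly to zero. Thus $(-1)^n\langle\nabla h_n\rangle_\alpha\to\langle\nabla h_a^-\rangle_\alpha$ in distributions on $(0,T)$.

Also $\langle A_n\rangle_\alpha\to a\,\mathbf 1_{\alpha=0}$ in $L^2(\delta,T)$. Passing to the limit in (C.5) gives, in distributions,
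$$
(-1)^n\langle\xi_n\rangle_\alpha\to\tfrac12\langle\dot a+\nabla h_a^-\rangle_\alpha .
$$
Next write $Pv_{n+1}=Pq_{n+1}+Py_{n+1}$. Lemma C.1, (C.6) and $\|\nabla^2w_n\|_\tau\to0$ give, in $L^2(\delta,T)$,
$$
\langle\nabla^3(Pv_{n+1}+3w_n)\rangle_\alpha\to\langle\nabla^3v^a\rangle_\alpha .
$$
Expand the second and fourth terms of (C.2) by (B.1). Weak lower semicontinuity for each $\alpha$, followed by Fatou's lemma in $\alpha$ and the limit $\delta\to0$, yields $\liminf N^2L_N(u)\ge J(a)$.

In particular $J(a)<\infty$. Since $\nabla h_a^-$ is bounded, $\dot a\in L^2(0,T)$, and so $a\in\mathcal A$. As $a$ is now continuous on $[0,T]$, we may replace $a_n$ by $a(t_n)$ in (C.7). ∎

### C.3 Proof of Theorem 5.1(b)

Put $a_n=a(t_n)$ and $h_n^\pm=h_a^\pm(\cdot,t_n)$. Apply Lemma C.1 with $\zeta_n=-\frac12\nabla h_n^+$. Set $u_N=\phi$ and
$$
u_n(x)=Pq_{n+1}(x)+(-1)^na_n\cdot x-\tfrac\tau2h_n^+(x),\qquad n<N .
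$$
Then $h_n=g_n$ and $v_n=q_n$. Add a constant to $u_0$ so that $\mathbb E\rho_0=0$. Lemma C.1 and (C.1) give the derivative bounds and convergence with amplitude $a$.

For $n\le N-2$,
$$
w_n=(-1)^{n+1}a_{n+1}\cdot x+\tau P\big(g_{n+1}-\tfrac12h_{n+1}^+\big).
$$
Hence $\nabla^2w_n$ and $\nabla^3w_n$ are $O(\tau)$. The same holds for $n=N-1$, by the formula for $w_{N-1}$ in Appendix C.2. So the third term of (C.2) tends to zero, and the fourth tends to the first term of $J(a)$. Proposition B.1 with $l=4$ gives $\mathcal R=O(\tau)$.

Finally, for $n\le N-2$,
$$
2\xi_n=(-1)^n\frac{a_{n+1}-a_n}\tau+\tfrac12\nabla\big(h_n^++Ph_{n+1}^+\big)-\nabla Pg_{n+1}.
$$
By Lemma C.1, $\nabla Pg_{n+1}=\nabla h_n^+-(-1)^n\nabla h_n^-+o(1)$. The error is bounded, and it tends to zero uniformly in $n$ and locally uniformly in $x$. Therefore
$$
2(-1)^n\xi_n=\frac{a_{n+1}-a_n}\tau+\nabla h_n^-+o(1).
$$
The difference quotients converge to $\dot a$ in $L^2$. The last step contributes
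$$
\tau\|\xi_{N-1}\|_{N-1}^2\le\frac{|a_{N-1}|^2}{2\tau}+C\tau\le\frac12\int_{T-\tau}^T|\dot a|^2dt+C\tau\to0 .
$$
Thus $\|\xi_n\|_\tau^2$ tends to the second term of $J(a)$, which proves (b).

Part (b) gives $\limsup N^2\inf L_N\le\inf J$. Applying (a) to any subsequence of approximate minimizers proves the remaining assertions of the theorem. ∎

### C.4 Proof of Theorem 5.2

Write $r=1-t$, and let primes denote $x$-derivatives. Rationalizing (5.3) gives
$$
|h(x,t,z)|\le\tfrac12|z^2-r^2|,\qquad\text{and}\qquad -\tfrac12r^2\le h(x,t,z)\le-\tfrac3{16}r^2\quad\text{if }|z|\le r/2. \tag{C.8}
$$

**The true value.** The gradient of $u^\star$ is the fixed point of the contraction
$$
p\mapsto-\int_t^1\partial_xP_{s-t}\,h(\cdot,s,p(\cdot,s))\,ds .
$$
Suppose that $|p(\cdot,s)|\le(1-s)/2$ for all $s$. By (C.8), the function $h(\cdot,s,p)$ lies within $r^2/4$ of a constant for $s\ge t$. By (B.1), the image of $p$ at time $t$ is then bounded by $\frac{r^2}4\cdot2\sqrt r\le\frac r2$. Hence $|\partial_xu^\star|\le r/2$, and
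$$
u^\star(0,0)=-\int_0^1\mathbb Eh^\star(B_t,t)\,dt\ge\frac3{16}\int_0^1(1-t)^2dt=\frac1{16}.
$$

**A competitor.** For $u=(1-t)\cos(\pi t/\tau)\,x$, every $h_n$ vanishes and $\rho_0=-\frac\tau2\sum_n(-1)^nW_n$. Thus $L_N(u)=1/(4N^2)$.

**Amplitudes of bounded cost.** By Theorem 5.1(a), it suffices to prove that
$$
\sup\{|v^a(0,0)|:a\in\mathcal A,\ J(a)\le\Lambda\}\to0\qquad\text{as }\omega\to\infty .
$$
Take any sequence $\omega\to\infty$ with amplitudes $a=a_\omega$ satisfying $J(a)\le\Lambda$. Put $p=\partial_xv^a$. All bounds below are uniform in $\omega$.

Since $|h_a^-|\le|a|$, inequality (B.1) gives $|\mathbb E\,\partial_xh_a^-(B_t,t)|\le t^{-1/2}|a(t)|$. By Jensen's inequality and (5.2),
$$
|\dot a(t)|\le f(t)+t^{-1/2}|a(t)|,\qquad\text{where }\int_0^1f^2\,dt\le4\Lambda .
$$
As $a(1)=0$, Gronwall's inequality shows that the amplitudes are bounded and equicontinuous.

Next, $p(\cdot,t)=-\int_t^1\partial_xP_{s-t}h_a^+(\cdot,s)\,ds$ and $|h_a^+|\le\frac12+|a|+|p|$. The weighted estimate (C.3) shows that $p$ and $h_a^+$ are bounded. The functions $p$ are then equicontinuous, because they are space-time convolutions of uniformly bounded functions with one fixed integrable kernel. Along a subsequence, $a\to\bar a$ and $p\to\bar p$ locally uniformly.

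The first term of $J$ bounds $p''$ in $L^2$ on compact rectangles of $\mathbb R\times(0,1)$. Interpolation between $p$ and $p''$ gives the same bound for $p'$. Differentiating (5.1), we obtain
$$
\partial_tp+\tfrac12p''-\nu p'=\tfrac\omega2\cos(\omega x)\,\Theta(2+\sin\omega x;\,p,a,t), \tag{C.9}
$$
where $|\nu|\le1$ and
$$
\Theta(c;p,a,t)=\tfrac12\sum_\pm\big(c+(p\pm a)^2\big)^{-1/2}-(c+r^2)^{-1/2}.
$$

Let $\chi\in C_c^\infty(\mathbb R\times(0,1))$, and let $\theta$ be continuous and $2\pi$-periodic. Integrate (C.9) against $\omega^{-1}\chi(x,t)\theta(\omega x)$. After an integration by parts in $t$, the left side is $O(1/\omega)$. Periodic averaging on the right side gives
$$
\iint\chi(x,t)\int_0^{2\pi}\theta(y)\cos y\;\Theta\big(2+\sin y;\,\bar p(x,t),\bar a(t),t\big)\,dy\,dx\,dt=0 .
$$
Since $\chi$ and $\theta$ are arbitrary, $\Theta(c;\bar p(x,t),\bar a(t),t)=0$ for all $c\in(1,3)$ and all $(x,t)\in\mathbb R\times(0,1)$. By analyticity, this holds for all $c>0$.

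Put $\sigma_\pm=(\bar p\pm\bar a)^2$. Expanding $\Theta$ as $c\to\infty$ yields
$$
\tfrac12(\sigma_++\sigma_-)=r^2,\qquad\tfrac12(\sigma_+^2+\sigma_-^2)=r^4 .
$$
Hence $\sigma_+=\sigma_-=r^2$. By (C.8), $h_a^+\to0$ pointwise. Bounded convergence now gives
$$
v^a(0,0)=-\int_0^1\mathbb Eh_a^+(B_t,t)\,dt\to0 .
$$
Every sequence has a subsequence with this property, so the supremum tends to zero. ∎
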